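# Tight Sample Lower Bounds for Learning Multi-index Models with Nearly Quadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to learn Multi-Index Models (MIMs) under the Gaussian distribution when memory is limited and computation is not. If the conditional moments of a model agree with those of the Gaussian below degree $m$, Statistical Query lower bounds suggest that about $d^{m/2}$ samples are needed. We prove this unconditionally, with the exact exponent, for one-pass algorithms whose memory is nearly quadratic.

For even $m\ge 12$ and any fixed positive rate of label noise, every algorithm with $d^{2-8/(m+2)}/\mathrm{polylog}(d)$ bits of memory needs $d^{m/2}/\mathrm{polylog}(d)$ samples. For odd $m\ge13$, the same holds with $d^{3/2-6/(m+2)}/\mathrm{polylog}(d)$ bits. For single-index models the bound is attained with $O(d\log d)$ bits, so additional memory gives no polynomial saving anywhere in this range. Earlier unconditional bounds required a vanishing signal-to-noise ratio and decayed inversely with the memory. The main new idea is to reveal a random subset of the samples, chosen so that the remaining samples carry no linear or quadratic information about the hidden subspace.

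## 1 Introduction

Many models in supervised learning depend on a high-dimensional input only through a few linear measurements.

**Definition 1.1 (Multi-Index Model).** A $K$-MIM is a function $x\mapsto f(W^\top x)$ on $\mathbb R^d$, where $W\in\mathbb R^{d\times K}$ has orthonormal columns. A Single-Index Model (SIM) is a $1$-MIM.

Under the Gaussian distribution, the difficulty of learning a MIM is believed to be governed by one integer $m$. It is the lowest degree at which the input has a non-Gaussian moment, conditioned on the label and on the directions already found. Diakonikolas, Iakovidis, Kane and Ren [DIKR25] showed that this condition essentially characterizes the Statistical Query (SQ) complexity of robust regression. For SIMs, $m$ is the generative exponent of [DPLB24]. The predicted sample complexity of efficient learning is $d^{m/2}$, although $O(d)$ samples determine the model.

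SQ lower bounds constrain only algorithms that see the data through noisy averages. They do not cover stochastic gradient descent, and can mispredict its behavior [BS26]. We show that the same moment condition gives the same exponent for every one-pass algorithm with limited memory.

**Definition 1.2 (Streaming Algorithm).** A streaming algorithm with $s$ bits and $n$ samples has states $v_t\in\{0,1\}^s$ and updates $v_t=\mathsf F_t(v_{t-1},\zeta_t)$, where $\zeta_1,\dots,\zeta_n$ are i.i.d. samples. Its output is a function of $v_n$. The updates and the output map are arbitrary measurable functions, and may depend on a random string that is not charged to the memory.

Online training of any neural network, with any loss and optimizer, is a streaming algorithm. Its memory is the number of bits in the parameters and the optimizer state.

### 1.1 Our Results

We use the testing problem introduced in [DIKR25]. Write $\mathcal N_k$ for the standard Gaussian on $\mathbb R^k$.

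**Definition 1.3 (Relativized Non-Gaussian Component Analysis, RNGCA).** Let $A$ be a distribution of $(z,y)\in\mathbb R^k\times\mathcal Y$ with density $a(z,y)$ with respect to $\mathcal N_k\otimes A_y$, where $A_y$ is the law of $y$.

- $A$ is *$B$-bounded* if $1/B\le a\le B$.
- $A$ *matches $m-1$ moments* if, for every $y$, the moments of $z$ given $y$ of degree less than $m$ are those of $\mathcal N_k$.

Let $Q=\mathcal N_d\otimes A_y$. For $U\in\mathbb R^{d\times k}$ with orthonormal columns, let $P_U$ have density $a(U^\top x,y)$ with respect to $Q$. The problem is to distinguish samples from $Q$ from samples from $P_U$, where $U$ is uniformly random.

Boundedness holds whenever $z$ is Gaussian, the label set is finite, and each label is replaced by a uniformly random one with some fixed positive probability. Define

$$\alpha(m)=2-\frac{8}{m+2}\quad(m\text{ even}),\qquad \alpha(m)=\frac32-\frac{6}{m+2}\quad(m\text{ odd}).$$

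**Theorem 1.4 (Streaming Lower Bound for RNGCA).** For every $k\ge1$ and $m\ge12$ there is a constant $C_0$ such that the following holds for all large $d$. Let $A$ be $B$-bounded and match $m-1$ moments, and suppose that $R:=B\log d\le d^{1/C_0^2}$. Consider any streaming algorithm with

$$s\le d^{\alpha(m)}/R^{C_0}\qquad\text{and}\qquad n\le d^{m/2}/R^{C_0}.$$

Then the laws of its output under the two hypotheses are within total variation distance $1/R$.

For example, when $m=14$, algorithms with $d^{3/2-o(1)}$ bits need $d^{7-o(1)}$ samples.

The theorem also covers a bounded link with additive Gaussian noise. With high probability no label exceeds $O(\sqrt{\log d})$ in magnitude. Setting $a=1$ for larger labels gives $B=d^{o(1)}$.

As a consequence, the hypotheses of the SQ lower bound of [DIKR25] rule out all such streaming learners. Let $\mathrm{OPT}$ denote the least square loss of a function in the class.

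**Theorem 1.5 (Streaming Lower Bound for Learning MIMs).** Fix a distribution of $(z,z',y)$ with $(z,z')\sim\mathcal N_{k+k'}$ and $\mathbf E y^2<\infty$. Suppose that $z$ given $(z',y)$ matches $m-1$ moments, where $m\ge12$. Fix $f\in L^2(\mathcal N_{k+k'})$ and $\epsilon>0$, and let $\mathcal F$ be the class of MIMs with link $f$.

There is a constant $C$ such that, for large $d$, no streaming algorithm with $d^{\alpha(m)}/\log^Cd$ bits and $d^{m/2}/\log^Cd$ samples has the following guarantee. On every distribution with Gaussian inputs on which $\mathcal F$ has $\mathrm{OPT}\le \mathbf E(y-f(z,z'))^2+\epsilon$, it outputs with probability $2/3$ a hypothesis of loss at most $\mathbf E\,\mathrm{Var}(y\mid z')-\epsilon$.

For SIMs we determine the sample complexity up to logarithmic factors.

**Corollary 1.6 (Tight Bound for SIMs).** Fix a bounded $A$ with $k=1$ whose first non-Gaussian conditional moment has degree $m\ge12$. For every memory size

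$$Cd\log d\le s\le d^{\alpha(m)}/\log^Cd,$$

the number of samples needed to output, with probability $2/3$, a unit vector $\hat w$ with $|\langle \hat w,U\rangle|\ge1/2$ is $\widetilde\Theta(d^{m/2})$.

With $\widetilde O(d^2)$ bits, an algorithm can store $\widetilde O(d)$ samples and search exhaustively. Thus, for large even $m$, the sample exponent stays at $m/2$ on almost the whole interval between linear and quadratic memory, and then falls to $1$.

**Remark 1.7 (What is not proved).** We do not treat $m<12$, noiseless labels or multiple passes. We also do not determine the sample complexity for memory between $d^{\alpha(m)}$ and $d^2$. For odd $m$, applying Theorem 1.4 with $m-1$ extends the memory range to $d^{2-8/(m+1)}$, at the cost of a factor $\sqrt d$ in the sample bound.

### 1.2 Technical Overview

It suffices to show that, given the memory state, the next sample is within chi-squared distance about $d^{-m/2}$ of $Q$. We therefore have to control the low-degree moments of the posterior of $U$.

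**The obstacle.** Expand the likelihood of one sample in orthogonal polynomials of $U$. Over $d^{m/2}$ samples, each coordinate of the degree-$i$ part has signal-to-noise ratio at most about $d^{-i/2}$. An algorithm that tracks $s$ coordinates can thus collect up to $sd^{-i/2}$ bits. For $i\le2$ this is large, although the information only tilts the posterior by a mild quadratic form. A union bound over memory states cannot tell such information from progress towards $U$, and loses a factor of at least $s/d$.

**Revealing the quadratic information.** Since $a\ge1/B$, we can write $P_U$ as a mixture in which one component carries exactly the part of degree at most two. We reveal all samples drawn from that component. The posterior becomes essentially Gaussian, and the other samples remain i.i.d.

Relative to the new Gaussian, the other samples again have a quadratic part, but a smaller one. We repeat until it is negligible. The first surviving degree is $4$ for even $m$ and $3$ for odd $m$, which explains the exponents $2$ and $3/2$.

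**Stored samples.** An algorithm can also store $s/d$ samples and learn about one bit from each. This information is nearly erased by adding noise to $U$. We therefore run the potential argument of Raz [Raz17, GRT18] on a noisy copy of $U$. This step needs a crude bound on the total information in the state. We prove that bound by an entropy argument on pairs of states, which in turn needs their posteriors to be well spread. Stopping the process at the first violation removes the circularity.

### 1.3 Related Work

SQ lower bounds from moment matching originate in [DKS17], and [DIKR25] extended them to labeled distributions. The exponent $m/2$ was identified for SQ and low-degree algorithms in [DPLB24, DLB25]. Lower bounds for stochastic gradient descent itself appear in [BS26].

Superlinear memory lower bounds for learning began with parities [Raz16] and were extended in [Raz17, GRT18]. For continuous problems, quadratic memory bounds are known for linear prediction and high-precision regression [DKS19, SSV19, OAI26]. Recent work also studies sparse planted structures [GHPS26] and Gaussian mixtures [MST27].

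**Comparison with [DH24].** The closest work is that of Dudeja and Hsu. They consider estimation in non-Gaussian component analysis with signal strength $\lambda$. They show that the product of $n\lambda^2$, the memory and the number of passes must be at least about $d^{\lceil(m+1)/2\rceil}$. Their result allows many passes, but needs $\lambda$ to be small as a function of $d$. For even $m$ it reaches $d^{m/2}$ only when the memory is nearly linear. Theorem 1.4 holds at constant signal strength and does not weaken as the memory grows through its range.

## 2 Preliminaries

The constants $C,c>0$ depend only on $k$ and $m$ and may change between occurrences. They do not depend on $C_0$, which is chosen last. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm under $Q$ or the standard Gaussian. Inequalities between measures hold on every set.

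Let $H_j$ be the Hermite tensor, normalized so that $\|\langle T,H_j\rangle\|_2=|T|$ for symmetric $T$. Put $A_j(y)=\mathbf E[H_j(z)\mid y]$. Then $|A_j(y)|^2\le B$, and

$$\Delta_U(x,y):=a(U^\top x,y)-1=\sum_{j\ge m}\langle U^{\otimes j}A_j(y),H_j(x)\rangle .$$

We write $\Delta_U^{\le J}$ and $\Delta_U^{>J}$ for the parts of this sum with $j\le J$ and $j>J$. We also set $\|f\|_*=\sup_y\|f(\cdot,y)\|_{L^2(\mathcal N_d)}$.

**Fact 2.1 (Hypercontractivity; Carbery–Wright [CW01]).** Let $P$ be a polynomial of degree at most $j$ in a standard Gaussian vector, with $\|P\|_2=1$. Then $\|P\|_q\le q^{j/2}$ for $q\ge2$, $\Pr[|P|^{2/j}>t]\le C_je^{-c_jt}$, and $\Pr[|P|\ge c_j]\ge3/4$.

**Fact 2.2 ([CDP15]).** Let $z_1,\dots,z_q$ be jointly Gaussian, each with law $\mathcal N_k$, and with joint covariance at most $2I$. Then $\mathbf E\prod_i|f(z_i)|\le\|f\|_2^q$.

**Fact 2.3 (Matrix Bernstein [Tro12]).** Let $X_t$ be independent centered symmetric $D\times D$ matrices with $\|X_t\|\le r$ and $\|\sum_t\mathbf EX_t^2\|\le v$. Then $\|\sum_tX_t\|\le C(\sqrt{vu}+ru)$ with probability at least $1-2De^{-u}$. A centered Gaussian symmetric matrix satisfies the same bound with $r=0$. Vectors are covered by dilation.

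**Fact 2.4 (Variational Inequality).** For probability measures $\mu,\nu$ and a function $f$, we have $\mathbf E_\mu f\le \mathrm{KL}(\mu\|\nu)+\log\mathbf E_\nu e^f$.

## 3 Streaming Lower Bound for RNGCA

We fix the random string. By padding we may take $s=\lfloor d^{\alpha(m)}/R^{C_0}\rfloor\ge d$ and $n=\lfloor d^{m/2}/R^{C_0}\rfloor$. Set

$$\kappa=R^2,\qquad J=4m,\qquad \tau=d^{-2/(m+2)},\qquad L=\tau d=\tau^{-m/2},\qquad \varrho=d^{-(m-2)/4}.$$

Let $\omega=1$ for even $m$ and $\omega=d^{1/4}$ for odd $m$. A quantity is *negligible* if it is at most $e^{-c\kappa}$. Since $\kappa\ge\log^2d$, this absorbs polynomial factors.

The theorem follows from the next proposition.

**Proposition 3.1.** Under the planted hypothesis, $\mathbf E\,\|\mathbf E[\Delta_U\mid v_t]\|_2^2\le R^Cd^{-m/2}$ for every $t\le n$.

*Proof of Theorem 1.4.* Given $v_t$, the next sample has density $1+\mathbf E[\Delta_U\mid v_t]$ with respect to $Q$. By data processing, the chain rule and $\mathrm{KL}\le\chi^2$, each step increases the divergence between the planted and null laws of the state by at most $R^Cd^{-m/2}$. The total is at most $R^{-2}$, and Pinsker's inequality finishes the proof. ∎

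**Organization.** Sections 3.1 and 3.2 remove the quadratic information. Section 3.3 analyzes a single remaining sample. Sections 3.4 and 3.5 analyze the algorithm and prove Proposition 3.1.

### 3.1 Hermite Expansion in the Hidden Matrix

Identify $\mathbb R^{d\times k}$ with $\mathbb R^N$, where $N=dk$. Let the hidden variable $G$ be a standard Gaussian conditioned on the shell

$$\mathcal S=\{G:\|G^\top G/d-I\|\le d^{-m}\}.$$

Then $U=G(G^\top G)^{-1/2}$ is uniform. Define the function-valued polynomial

$$\phi(G)=\sum_{j=m}^Jd^{-j/2}\langle G^{\otimes j}A_j(y),H_j(x)\rangle .$$

On $\mathcal S$ we have $\|\phi(G)-\Delta_U^{\le J}\|_*\le R^Cd^{-m}$.

Call $\gamma=\mathcal N(\mu,\Sigma)$ on $\mathbb R^N$ *admissible* if $|\mu|\le\omega$ and $\|\Sigma-I\|\le1/2$. Write $\xi=\Sigma^{-1/2}(G-\mu)$ and $\mathrm{dist}(\gamma,\gamma')=|\mu-\mu'|/\omega+\|\Sigma-\Sigma'\|$. Let $\Pi_\gamma\phi$ be the part of $\phi$ of Hermite degree at most two in $\xi$.

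Put $e_i=\omega\, d^{-(m+i+1)/4}$ for odd $i<m$, and $e_i=d^{-(i+\max(i,m))/4}$ otherwise. The *size* of a quadratic $c_0+c_1[G]+c_2[G^{\otimes2}-I]$ is $\max_i\|c_i\|/e_i$. Here and in the next lemma, operator norms are taken from $|\cdot|$ to $\|\cdot\|_*$.

**Lemma 3.2.** Let $\gamma,\gamma'$ be admissible.

1. We have $\phi(G)=\sum_{i=0}^J\Phi_i[H_i(\xi)]$ with $\|\Phi_i\|\le CRe_i$.
2. The size of $\Pi_\gamma\phi$ is at most $CR$. The size of $\Pi_\gamma\phi-\Pi_{\gamma'}\phi$ is at most $CR\,\mathrm{dist}(\gamma,\gamma')$.

*Proof.* Let $\Psi_i=\mathbf E_\gamma\nabla^i\phi$. Gaussian integration by parts gives $\Phi_i=(i!)^{-1/2}\Psi_i\circ(\Sigma^{1/2})^{\otimes i}$. The definition of $\phi$ gives

$$\|\Psi_i\|\le C\sqrt B\sum_{j=\max(i,m)}^Jd^{-j/2}\,|\mathbf E_\gamma G^{\otimes(j-i)}| .$$

By Wick's formula, $\mathbf E_\gamma G^{\otimes r}$ is a sum of boundedly many tensor products of $\mu$ and $\Sigma$. These factors have Euclidean norms at most $\omega$ and $C\sqrt d$. So its norm is at most $Cd^{r/4}$, and at most $C\omega d^{(r-1)/4}$ for odd $r$. This proves (1).

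The coefficients of $\Pi_\gamma\phi$ are

$$c_2=\tfrac12\Psi_2,\qquad c_1=\Psi_1-\Psi_2[\mu\otimes\cdot],\qquad c_0=\Psi_0-\Psi_1[\mu]+\tfrac12\Psi_2[\mu^{\otimes2}+I-\Sigma].$$

The size bound follows from $e_1=\omega e_2$, $e_0=\sqrt d\,e_2$ and $\omega^2\le\sqrt d$. Every term is multilinear in copies of $\mu$ and $\Sigma$. Changing one copy at a time gives the bound on the difference. ∎

A quadratic tilt of the prior is dominated by an admissible Gaussian.

**Lemma 3.3.** To each vector $b$ and symmetric matrix $M$ with $|b|/\omega+\|M\|\le c$ one can assign an admissible $\gamma_{b,M}$, with $\gamma_{0,0}=\mathcal N_N$, such that:

1. $\mathrm{dist}(\gamma_{b,M},\gamma_{b',M'})\le C(|b-b'|/\omega+\|M-M'\|)$;
2. the prior, tilted by $\exp(\langle b,G\rangle+\frac12\langle M,G^{\otimes2}\rangle)$ and normalized, is at most $d^C\gamma_{b,M}$.

*Proof.* For a small symmetric $k\times k$ matrix $\Xi$, take $\Sigma=(I-M+I_d\otimes\Xi)^{-1}$ and $\mu=\Sigma b$. Consider the map $\Xi\mapsto\Xi+\mathbf E[G^\top G]/d-I$. Its derivative has norm $O(\|M\|+\|\Xi\|+|b|^2/d)$. It is $C$-Lipschitz in $(b/\omega,M)$ and vanishes when $b,M,\Xi$ do. It therefore has a small fixed point that is Lipschitz in $(b/\omega,M)$. Let $\gamma=\gamma_{b,M}$ be the resulting Gaussian. Then (1) holds, and $\mathbf E_\gamma G^\top G=dI$.

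On $\mathcal S$, the term $\mathrm{tr}(\Xi G^\top G)$ is constant up to $o(1)$. So for (2) it suffices to prove $\gamma(\mathcal S)\ge d^{-C}$.

By Chebyshev's inequality, $\|G^\top G/d-I\|\le C/\sqrt d$ with probability $1/2$. By a covering argument, some $S_0$ in this ball satisfies $\gamma(\|G^\top G/d-S_0\|\le d^{-m}/2)\ge d^{-C}$. Let $\gamma'$ be the law of $GS_0^{-1/2}$, so that $\gamma'(\mathcal S)\ge d^{-C}$. The covariances of $\gamma'$ and $\gamma$ differ by $O(d^{-1/2})$ in operator norm, and their means differ by $O(1)$. Hence $\chi^2(\gamma'\|\gamma)\le C$, and Cauchy–Schwarz gives $\gamma(\mathcal S)\ge c\gamma'(\mathcal S)^2$. ∎

### 3.2 Revealing the Quadratic Information

Splitting a minorized component off a distribution is a classical device [Num78]. Here the component depends on the hidden variable and is chosen adaptively.

**Proposition 3.4.** Given at most $n$ planted samples, there is side information $\Gamma$, which includes the positions and values of some of the samples, such that the following holds except with negligible probability over $\Gamma$. There is an admissible $\gamma$, determined by $\Gamma$, for which:

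1. the law $\pi$ of $G$ given $\Gamma$ satisfies $\pi\le e^\kappa\gamma$;
2. given $G$ and $\Gamma$, the unrevealed samples are i.i.d., and their density with respect to $Q$ is
$$\ell_G=1+\sigma(\Delta_U-D_G)\le 2B,$$
where $\sigma\in[1,2]$ is a fixed number;
3. for all $G\in\mathcal S$, we have $|D_G|\le R^Cd\varrho$ pointwise and $\|D_G-\Pi_\gamma\phi(G)\|_2\le d^{-m}$.

*Proof.* We use $T=\lceil\kappa\rceil$ rounds and put $\lambda=1/(4BT)$. Start from $\gamma_0=\mathcal N_N$. Round $l$ will produce an admissible $\gamma_l$ with $\mathrm{dist}(\gamma_l,\gamma_{l-1})\le2^{-l}$.

Let $\psi_1=\Pi_{\gamma_0}\phi$ and $\psi_l=(\Pi_{\gamma_{l-1}}-\Pi_{\gamma_{l-2}})\phi$ for $l\ge2$. The quadratic $\psi_l$ is known before round $l$, and by Lemma 3.2 its size is at most $r_l=R^22^{-l}$. We can therefore write

$$\psi_l(G)=\lambda\langle \mathbf c(\zeta),\chi_l(G)\rangle,\qquad \chi_l(G)=\frac{2r_l}{\lambda}\big(e_0,\ e_1G,\ e_2(G^{\otimes2}-I)\big),$$

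where $\mathbf E_Q\mathbf c=0$ and $\|\langle \mathbf c,u\rangle\|_*\le|u|$ for every $u$. On $\mathcal S$ we have $|\chi_l|\le R^C\varrho$.

The vector $\mathbf c$ has $O(d^2)$ coordinates, each a polynomial of degree at most $J$ in $x$. Let $\bar{\mathbf c}_l$ be $\mathbf c\,\mathbf 1[|\mathbf c|\le R^Cd]$ minus its $Q$-mean. By Fact 2.1, $\bar{\mathbf c}_l-\mathbf c$ has negligible $L^2$ norm. Moreover $\mathbf C:=\mathbf E_Q\bar{\mathbf c}_l\bar{\mathbf c}_l^\top\preceq I$. The function $u_l=\langle\bar{\mathbf c}_l,\chi_l(G)\rangle$ satisfies $|u_l|\le R^Cd\varrho\le1/2$.

**The round.** Reveal each sample that is still hidden, independently, with probability

$$\frac{\lambda(1+u_l)}{a(U^\top x,y)-\sum_{l'<l}\lambda(1+u_{l'})}.$$

This lies in $[0,1]$ because $a\ge1/B$.

By induction on $l$, given $G$ and the earlier rounds, the hidden samples are i.i.d. with density proportional to the denominator. Each $u_l$ has mean zero under $Q$, so the set of positions revealed in this round is independent of $G$ given the earlier rounds. The $n_l$ revealed samples are i.i.d. with density $1+u_l$.

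Also reveal $Y\sim\mathcal N(\mathbf S\chi_l(G),\mathbf S)$, where $\mathbf S=nI-n_l\mathbf C\succeq0$. Its purpose is to cancel the quartic term in the log-likelihood.

**The likelihood.** Let $W=Y+\sum_t\bar{\mathbf c}_l(\zeta_t)$ and $\widehat{\mathbf C}=\sum_t\bar{\mathbf c}_l(\zeta_t)\bar{\mathbf c}_l(\zeta_t)^\top$, where the sums run over the samples revealed in this round. Their density is $1\pm R^Cd\varrho$. So by Fact 2.3, except with negligible probability,

$$\|\widehat{\mathbf C}-n_l\mathbf C\|\le R^C(nd\varrho+d\sqrt n).$$

Now use $\log(1+u)=u-u^2/2+O(|u|^3)$. Uniformly over $G\in\mathcal S$, and up to a term independent of $G$, the log-likelihood of the round is

$$\langle W,\chi_l(G)\rangle-\tfrac n2|\chi_l(G)|^2\pm R^C\big(nd\varrho^3+d\sqrt n\,\varrho^2\big).$$

Since $n\varrho^2\le d$ and $\varrho\le d^{-5/2}$, the error is at most $1/T$. The term $n|\chi_l(G)|^2$ depends only on $|G|^2$, and it varies by at most $1/T$ on $\mathcal S$. So the round tilts the posterior by $\exp(\langle b_l,G\rangle+\frac12\langle M_l,G^{\otimes2}\rangle\pm2/T)$, where

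$$b_l=\frac{2r_le_1}{\lambda}W^{(1)},\qquad M_l=\frac{4r_le_2}{\lambda}W^{(2)},$$

and $W^{(1)},W^{(2)}$ are the vector and matrix parts of $W$.

**The tilt is small.** Given $G$, the mean of $W$ is $n\chi_l(G)$. Its fluctuation is the sum of a Gaussian with covariance at most $nI$ and at most $n$ independent centered vectors, each with covariance at most $2I$ and norm at most $R^Cd$.

A centered symmetric $N\times N$ matrix $X$ with covariance at most $I$ satisfies $\mathbf EX^2\preceq NI$. Fact 2.3 therefore bounds the fluctuations of $W^{(1)}$ in Euclidean norm, and of $W^{(2)}$ in operator norm, by $R^C\sqrt{nd}$. The means obey the same bound, because

$$\sqrt{nd}\,e_2=\sqrt{nd}\,e_1/\omega\le R^{-C_0/2}.$$

Hence $|b_l|/\omega+\|M_l\|\le R^{C-C_0/2}2^{-l}$, except with negligible probability. If one of these bounds fails, we stop and count $\Gamma$ as exceptional. Otherwise let $\gamma_l$ be the Gaussian that Lemma 3.3 assigns to $\sum_{l'\le l}(b_{l'},M_{l'})$. It has the required distance from $\gamma_{l-1}$.

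Finally, take $\gamma=\gamma_T$. Lemma 3.3 gives (1). Item (2) holds with $D_G=\lambda\sum_lu_l$ and $\sigma=1/(1-\lambda T)$. For (3), note that $\sum_{l\le T}\psi_l=\Pi_\gamma\phi-\psi_{T+1}$, and that $\psi_{T+1}$ and the truncation errors are negligible. ∎

Until the end of Section 3 we fix a non-exceptional $\Gamma$. Thus $G\sim\pi$, and the samples are i.i.d. with density $\ell_G$. With the revealed samples hardwired, the algorithm is a streaming algorithm on the remaining samples, with the same memory.

### 3.3 One Sample under a Regular Posterior

**Definition 3.5.** A probability measure $\nu$ on $\mathcal S$ is *$\Lambda$-regular* if $\mathbf E_\nu\exp(|P(\xi)|^{2/i}/\Lambda)\le2$ for every $1\le i\le J$ and every $P=\langle T,H_i\rangle$ with $\|P\|_2=1$.

A tail bound $\nu(|P(\xi)|^{2/i}>t)\le e^{u-t/\Lambda}$ with $u\ge1$ implies $Cu\Lambda$-regularity. In particular, by Fact 2.1 and Cauchy–Schwarz, $\|d\nu/d\gamma\|_{L^2(\gamma)}\le e^u$ implies $Cu$-regularity.

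Conversely, a $\Lambda$-regular $\nu$ satisfies, for all $i\le J$ and all unit vectors $w$,

$$|\mathbf E_\nu H_i(\xi)|\le(C\Lambda)^{i/2},\qquad \mathbf E_\nu e^{|U^\top w|^2/\beta}\le2\quad\text{with }\beta=C(\Lambda+\omega^2)/d.\tag{1}$$

**Lemma 3.6.** Suppose that $\nu$ satisfies the second bound in (1). Let $q\ge2$ be even, and let $f\in L^q(\mathcal N_k)$ have no Hermite components of degree below $j$, where $1\le j\le J+1$. Then

$$\|\mathbf E_\nu f(U^\top x)\|_q\le C\|f\|_q\,(q\beta)^{j/4}.$$

*Proof.* Draw $U_1,\dots,U_q$ independently from $\nu$. The $q$-th moment equals $\mathbf E\prod_if(z_i)$, where $z_i=U_i^\top x$. Given the $U_i$, the $z_i$ have joint covariance $I+O$, where $O$ has zero diagonal blocks. Put $r^2=\|O\|$.

If $0<r<1$, write $z_i=rz_i'+\sqrt{1-r^2}\,g_i$, with $z'\sim\mathcal N(0,I+O/r^2)$ and independent standard $g_i$. Averaging over $g_i$ multiplies the degree-$j'$ part of $f$ by $r^{j'}$. Fact 2.2 then bounds the conditional expectation by $(r^j\|f\|_2)^q$. If $r=0$ it vanishes, and if $r\ge1$ Hölder's inequality bounds it by $\|f\|_q^q$. So the $q$-th moment is at most $\|f\|_q^q\,\mathbf E\min(\|O\|,1)^{jq/2}$.

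We bound $\|O\|$ by the usual decoupling argument [Ver12]. For a uniformly random $S\subseteq[q]$, let $O_S$ keep the blocks of $O$ in $S\times S^c$. Then $O=4\mathbf E_SO_S$. Let $u$ range over a $1/2$-net of the unit sphere of $\mathbb R^{k|S^c|}$ of size at most $5^{kq}$, and let $w_u$ be the direction of $\sum_{i\notin S}U_iu_i$. Then

$$\|O_S\|\le2\sqrt{1+\|O\|}\;Z_S,\qquad Z_S^2=\max_u\sum_{i\in S}|U_i^\top w_u|^2 .$$

Independence gives $\mathbf Ee^{Z_S^2/\beta}\le5^{kq}2^q$, and by convexity the same bound holds for $Z=\mathbf E_SZ_S$. From $\|O\|\le8Z\sqrt{1+\|O\|}$ we get $\min(\|O\|,1)\le12Z$. Finally, $\mathbf EZ^{jq/2}\le(Cq\beta)^{jq/4}$. ∎

Write $F_\nu=\mathbf E_\nu\ell_G$ for the density of the next sample when $G\sim\nu$. Put $\Lambda_0=R^3/\tau$.

**Lemma 3.7.** There is $\eta=R^C\tau^{m/2}\le1$ such that the following hold.

1. If $\nu$ is $RL$-regular, then $Q(F_\nu>1+\eta)\le e^{-2\kappa}$.
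2. If $\nu$ is $\Lambda_0$-regular, then $\|\mathbf E_\nu\Delta_U\|_2^2\le R^Cd^{-m/2}$ and $\|F_\nu-1\|_2^2\le R^Cd^{-m/2-\alpha(m)}$.
3. If $\nu$ is $\Lambda_0$-regular, then for $p=4s$ and $p'=2+2s/L$,
$$\mathbf E_Q\min(F_\nu,1+\eta)^p\le e^{p/n},\qquad \mathbf E_QF_\nu^{p'}\le e^{p'/n}.$$

*Proof.* For the first item, note that $\sqrt d\le L\le d$. Lemma 3.2 and (1) give

$$\|\mathbf E_\nu\phi\|_*\le R^C\sum_ie_iL^{i/2}\le R^C\tau^{m/2}.$$

Take $q=2\lceil\kappa\rceil$. Hypercontractivity, applied for each $y$, gives $\|\mathbf E_\nu\Delta_U^{\le J}\|_q\le R^C\tau^{m/2}$. It also bounds the $L^q$ norm of the part of $a(\cdot,y)$ of degree above $J$ by $R^C$. So Lemma 3.6 gives $\|\mathbf E_\nu\Delta_U^{>J}\|_q\le R^C\tau^{m}$. Also $d\varrho\le\tau^{m/2}$. Hence $\|F_\nu-1\|_q\le R^C\tau^{m/2}$, and Markov's inequality applies.

For the second item, we have $\Lambda_0\le\sqrt d$ and so $\beta\le Cd^{-1/2}$. Lemma 3.6 gives $\|\mathbf E_\nu\Delta_U^{>J}\|_2\le R^Cd^{-m/2}$. Up to errors of this size, Lemma 3.2 and Proposition 3.4(3) give

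$$\|\mathbf E_\nu\Delta_U\|_2\le R^C\sum_{i\ge0}e_i\tau^{-i/2},\qquad \|F_\nu-1\|_2\le R^C\sum_{i\ge3}e_i\tau^{-i/2}.$$

The first sum is $O(d^{-m/4})$. In the second, the largest term has $i=4$ for even $m$ and $i=3$ for odd $m$. It equals $d^{-m/4}(d\tau^2)^{-i/4}=d^{-m/4-\alpha(m)/2}$.

For the third item, let $(\bar p,\bar\eta)$ be either $(p,\eta)$ or $(p',2B)$. In the second case $\min(F_\nu,1+\bar\eta)=F_\nu$. We have $\beta\le R^C/(\tau d)$ for even $m$ and $\beta\le Cd^{-1/2}$ for odd $m$. Since $\tau^{m/2+1}=1/d$, in both cases $\beta\tau^{m/2-2}\le R^Cd^{-\alpha(m)}$. Using also $p'\le4s\tau^{m/2}$, both pairs satisfy

$$\bar p\,\beta\,\bar\eta^{\,1-4/m}\le R^{C-C_0}.\tag{2}$$

Let $X=\mathbf E_\nu\Delta_U$. Lemma 3.6 gives $\|X\|_q\le CB(q\beta)^{m/4}$ for all even $q$, and hence $Q(|X|\ge t)\le C\exp(-t^{4/m}/(R^C\beta))$. By (2), this is at most $Ce^{-2\kappa\bar pt}$ for $t\le\bar\eta$.

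Let $Y=\bar p(F_\nu-1)$. Since $m\ge12$, we have $\alpha(m)\le(m-6)/4$, so $2\bar p|D_G|\le1$. Thus $Y\le2\bar p|X|+1$. On the event $Y>3$, this gives $\bar p|X|\ge1$ and $Y\le3\bar p|X|$. Off that event, $e^Y\le1+Y+CY^2$. As $\mathbf E_QY=0$ and $\bar p\bar\eta\ge1$,

$$\mathbf E_Q\min(F_\nu,1+\bar\eta)^{\bar p}\le1+C\,\mathbf E_QY^2+\sum_{1\le j\le\bar p\bar\eta}e^{3(j+1)}Q(|X|\ge j/\bar p).$$

The sum is at most $e^{-\kappa}$. By the second item and $\bar p\le 4s$, we have $C\,\mathbf E_QY^2\le\bar p/(2n)$. So the right side is at most $e^{\bar p/n}$. ∎

### 3.4 Bounded Information Implies Regularity

Write $P$ for the joint law of $G$ and the samples, and $P_G$ for the law given $G$. We also use $Q$ for the law of the states when the samples are drawn from $Q$, and put $Q_t(v)=Q(v_t=v)$. States with $Q_t(v)=0$ are almost surely never reached, and we discard them.

**Lemma 3.8.** Consider an algorithm with at most $4^s$ states at each time. Let $\mathcal A_0\supseteq\mathcal A_1\supseteq\cdots$ be events, with $\mathcal A_t$ determined by $G$ and the first $t$ samples, such that

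$$P_G(v_t=v,\mathcal A_t)\le e^{3L}Q_t(v)\qquad\text{for all }t,v,G.$$

Then for each $t$ there is an event $\mathcal C_t\subseteq\mathcal A_t$, determined by the same variables, with $P(\mathcal A_t\setminus\mathcal C_t)\le e^{-\kappa/2}$ and the following property. For every $v$, every probability measure

$$\nu\le e^{5\kappa}\,P(G\in\cdot\,,\ v_t=v,\ \mathcal C_t)/Q_t(v)$$

is $\Lambda_0$-regular.

*Proof.* Let $\theta=\sqrt\tau\,\xi+\sqrt{1-\tau}\,Z$, where $Z\sim\mathcal N_N$ is independent of everything else. The algorithm does not see $\theta$. If $G$ had law $\gamma$, then $\theta$ would be standard Gaussian. In that case the law $\gamma_\theta$ of $G$ given $\theta$ would satisfy

$$\|d\gamma_\theta/d\gamma\|_{L^2(\gamma)}^2=(1-\tau^2)^{-N/2}e^{\tau|\theta|^2/(1+\tau)}.\tag{3}$$

We maintain shrinking events $\mathcal B\subseteq\mathcal C$, of which only $\mathcal B$ may depend on $\theta$. Initially $\mathcal C$ is the whole space and $\mathcal B=\{|\theta|^2\le CN\}$, which fails with probability at most $e^{-\kappa}$.

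At time $t$, let $g_v(\theta)$ be the density of $P(\theta\in\cdot\,,v_t=v,\mathcal B)$ with respect to $Q_t(v)\mathcal N_N$, always computed for the current $\mathcal B$. We intersect both events with $\mathcal A_t$ and then perform four steps.

1. Remove from $\mathcal B$ the outcomes with $g_{v_t}(\theta)>e^{4\kappa}$.
2. Remove from both events the outcomes with $P(\mathcal B\mid G,v_t,\mathcal C)<1/2$. Let $\mathcal C_t$ be the resulting $\mathcal C$.
3. Remove from $\mathcal B$ the outcomes with $g_{v_t}(\theta)<e^{-\kappa}$.
4. Let $\nu_{v,\theta}$ be the law of $G$ given $v_t=v$, $\theta$ and $\mathcal B$. Read the next sample $\zeta$, and remove from $\mathcal B$ the outcomes with $F_{\nu_{v_t,\theta}}(\zeta)>1+\eta$.

**Regularity.** Let $f=\langle T,H_i\rangle$ have unit norm. Given $G$, $v_t$ and $\mathcal C_t$, the variable $f(\theta)$ is a polynomial in $Z$ with mean $\tau^{i/2}f(\xi)$. By Fact 2.1, $|f(\theta)|\ge c\tau^{i/2}|f(\xi)|$ with conditional probability at least $3/4$. Just after Step 2, $\mathcal B$ has conditional probability at least $1/2$. Therefore

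$$P\big(|f(\xi)|^{2/i}>r,\ v_t=v,\ \mathcal C_t\big)\le4P\big(|f(\theta)|^{2/i}>c\tau r,\ v_t=v,\ \mathcal B\big)\le Ce^{4\kappa-c\tau r}Q_t(v).$$

So every $\nu$ as in the statement is $C\kappa/\tau$-regular, and hence $\Lambda_0$-regular. It remains to bound the mass removed.

**Steps 3 and 4.** Step 3 removes mass at most $e^{-\kappa}$. After it, $\nu_{v,\theta}\le e^{3L+2\kappa}\gamma_\theta$. By (3) this measure is $RL$-regular. By Lemma 3.7(1), Step 4 removes mass at most $2Be^{-2\kappa}\le e^{-\kappa}$.

**Step 1.** Fix a function $0\le\varphi\le e^{4\kappa}$ with $\int\varphi\,d\mathcal N_N=1$. Let $u_t(v)$ and $\bar u_t(v)\le u_t(v)$ be the values of $\int\varphi g_v\,d\mathcal N_N$ before Step 1 and after Step 3. Let $\nu_v$ be the mixture of the $\nu_{v,\theta}$ with weights proportional to $\varphi g_v\,d\mathcal N_N$. Because of Step 4,

$$u_{t+1}(v')\le\mathbf E_Q\big[\bar u_t(v_t)\min(F_{\nu_{v_t}}(\zeta),1+\eta)\ \big|\ v_{t+1}=v'\big].$$

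If $\bar u_t(v)\le1/2$, the quantity in brackets is at most $1$. Otherwise $\nu_v\le2e^{4\kappa}P(G\in\cdot\,,v_t=v,\mathcal C_t)/Q_t(v)$, so $\nu_v$ is $\Lambda_0$-regular. With $p=4s$, Jensen's inequality and Lemma 3.7(3) give

$$\mathbf E_Qu_{t+1}^p\le1+e^{p/n}\,\mathbf E_Qu_t^p .$$

Since $u_0\le e^\kappa$, we obtain $u_t(v)\le e^{2\kappa}Q_t(v)^{-1/p}$. This holds for every $t$, $v$ and $\varphi$, because the events do not depend on $\varphi$.

If $Q_t(v)\ge16^{-s}$, the bound is at most $2e^{2\kappa}$. The set $\Theta=\{g_v>e^{4\kappa}\}$ then has Gaussian measure below $e^{-4\kappa}$, since otherwise its normalized indicator would violate the bound. Take $\varphi$ to be the normalized indicator of a superset of $\Theta$ of measure $e^{-4\kappa}$. This gives $\int_\Theta g_v\,d\mathcal N_N\le2e^{-2\kappa}$.

For the states with $Q_t(v)<16^{-s}$, take $\varphi=1$. Their total mass in $\mathcal B$ is at most $4^s\cdot2e^{2\kappa}16^{-s}$. So Step 1 removes mass at most $e^{-\kappa}$.

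**Step 2.** At least half of the mass that this step removes from $\mathcal C$ lies in $\mathcal C\setminus\mathcal B$. Such outcomes were excluded from $\mathcal B$ initially or by Steps 1, 3 or 4, and each outcome leaves $\mathcal C$ only once. Hence $P(\mathcal A_t\setminus\mathcal C_t)\le8(n+1)e^{-\kappa}\le e^{-\kappa/2}$. ∎

### 3.5 Regularity Implies Bounded Information

For $t_0<t_1$, define the ratio of transition probabilities

$$\mathcal L_{t_0,t_1}=\frac{P_G(v_{t_1}\mid v_{t_0})}{Q(v_{t_1}\mid v_{t_0})}.$$

Let $\mathcal A_t$ be the event that $\mathcal L_{t_0,t_1}\le e^L$ for all $t_0<t_1<t$.

For a fixed time $r$, consider the algorithm that also remembers $v_r$ once it has been reached. It has at most $4^s$ states. To bound the probability of reaching a given state at time $t$ within $\mathcal A_t$, split the path at time $t-1$, and also at time $r$ if $r<t$. The last step contributes a ratio of at most $2B$, and each of the other at most two pieces contributes at most $e^L$. So this algorithm satisfies the hypothesis of Lemma 3.8. Let $\mathcal C_t^{(r)}$ be the resulting events.

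**Lemma 3.9.** For all $t_0<t_1$, we have $P(\mathcal A_{t_1},\ \mathcal L_{t_0,t_1}>e^L)\le e^{-\kappa/4}$.

*Proof.* Suppose not, and write $V=v_{t_1}$. Let $\mathcal E$ be the intersection of this event with $\mathcal C^{(t)}_{t_1}$ for all $t_0\le t<t_1$. While some triple $(t,v,v')$ satisfies

$$0<P(\mathcal E,v_t=v,V=v')<e^{-\kappa}Q(v_t=v,V=v'),$$

remove these outcomes from $\mathcal E$. Each triple is used at most once, so at the end

$$P(\mathcal E)\ge e^{-\kappa/4}-ne^{-\kappa/2}-ne^{-\kappa}\ge e^{-\kappa}.$$

Let $P^*=P(\cdot\mid\mathcal E)$, with expectation $\mathbf E^*$. By Lemma 3.8, the $P^*$-law $\nu_t$ of $G$ given $(v_t,V)$ is always $\Lambda_0$-regular.

Let $\mu_t$ be the $P^*$-law of $\zeta_{t+1}$ given $(v_t,V)$. Let $h\le s$ be the $P^*$-entropy of $V$ given $(v_{t_0},G)$. We combine three inequalities.

First, put $q_t=Q(V\mid v_t)$, so that $q_{t_1}=1$. For fixed $(v_t,V)$, the ratio $q_{t+1}/q_t$ is a function of $\zeta_{t+1}$ with $Q$-mean one. Also, $\mathbf E^*\log(1/P_G(V\mid v_{t_0}))\ge h$. Fact 2.4 now gives

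$$L\le\mathbf E^*\log\mathcal L_{t_0,t_1}\le\sum_t\mathbf E^*\mathrm{KL}(\mu_t\|Q)-h.\tag{4}$$

Second, apply Fact 2.4 to $(p'-1)\log F_{\nu_t}$, with reference measure $F_{\nu_t}Q$. Together with Lemma 3.7(3), this gives

$$\mathrm{KL}(\mu_t\|Q)=\mathrm{KL}(\mu_t\|F_{\nu_t}Q)+\mathbf E_{\mu_t}\log F_{\nu_t}\le\frac{p'}{p'-1}\Big(\mathrm{KL}(\mu_t\|F_{\nu_t}Q)+\frac1n\Big).\tag{5}$$

Third, consider the $P^*$-law of the samples $\zeta_{t_0+1},\dots,\zeta_{t_1}$ given $(v_{t_0},G)$. Its average divergence from the product of copies of $\ell_GQ$ is at most $\mathrm{KL}(P^*\|P)\le\kappa$. Conditioning also on $V$ adds at most $h$. Expand this divergence by the chain rule. In the term for $\zeta_{t+1}$, use joint convexity to average over everything except $(v_t,V)$. This yields

$$\sum_t\mathbf E^*\mathrm{KL}(\mu_t\|F_{\nu_t}Q)\le h+\kappa.\tag{6}$$

Combining (4), (5) and (6), and recalling that $p'=2+2s/L$, we get

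$$L\le\frac{h}{p'-1}+2(\kappa+1)\le\frac L2+2(\kappa+1).$$

This is a contradiction. ∎

*Proof of Proposition 3.1.* Apply Proposition 3.4 to the first $t$ samples, and fix a non-exceptional $\Gamma$. By Lemma 3.9, the last of the events $\mathcal A$ fails with probability at most $n^2e^{-\kappa/4}$. Apply Lemma 3.8 to the algorithm itself, and let $\mathcal C$ be the event it gives at the final time.

Let $\mathcal G$ be the event that $\Gamma$ is non-exceptional, $\mathcal C$ holds, and the final state $v$ satisfies $P(v,\mathcal C)\ge e^{-\kappa}Q(v)$. Then $\mathcal G$ fails with negligible probability. Given $\Gamma$, the final state and $\mathcal G$, the law of $G$ is $\Lambda_0$-regular.

By Jensen's inequality, conditioning additionally on $\Gamma$ and $\mathbf 1_{\mathcal G}$ can only increase $\mathbf E\|\mathbf E[\Delta_U\mid v_t]\|_2^2$. On $\mathcal G$ we use Lemma 3.7(2), and off $\mathcal G$ we use $\|\Delta_U\|_2^2\le B$. ∎

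## 4 Applications to Learning Multi-index Models

*Proof of Theorem 1.5.* Round $y$ to a finite set $\mathcal Y_0$. Then, with a small probability $\delta$, replace it by a uniform element of $\mathcal Y_0$. Call the result $y'$. We can make $\mathbf E(y-y')^2$ as small as we like, and so arrange that

$$\mathbf E(y'-f)^2\le\mathbf E(y-f)^2+\epsilon,\qquad \mathbf E\,\mathrm{Var}(y'\mid z')\ge\mathbf E\,\mathrm{Var}(y\mid z')-\epsilon/2 .$$

Regard $(z',y')$ as the label of a distribution $A$. It matches $m-1$ moments, because $y'$ is generated from $y$ alone. Its density is $\Pr[y'\mid z,z']/\Pr[y'\mid z']$, so it is $(|\mathcal Y_0|/\delta)$-bounded.

Given RNGCA samples $(x,(z',y'))$ in dimension $d-k'$, run the learner on inputs $(x,z')$ with labels $y'$. Under the planted hypothesis, the inputs are Gaussian and the promise on $\mathrm{OPT}$ holds. Under the null hypothesis, $x$ is independent of $(z',y')$, so every predictor has loss at least $\mathbf E\,\mathrm{Var}(y'\mid z')$.

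Clip the learner's output to the convex hull of $\mathcal Y_0$, which does not increase its loss. Then estimate the loss within $\epsilon/8$, with probability $0.99$, using $O(1)$ further samples and bits. This distinguishes the two hypotheses with constant advantage, contradicting Theorem 1.4. ∎

*Proof of Corollary 1.6.* Write $w=U$, $\psi(y)=\mathrm{sign}\,A_m(y)$ and $\lambda=\mathbf E|A_m(y)|>0$.

For the lower bound, suppose an algorithm outputs $\hat w$. The statistic $\psi(y)H_m(\langle\hat w,x\rangle)$ has variance at most $B$. Its mean is $\lambda\langle\hat w,w\rangle^m$ under $P_w$ and zero under $Q$. So $O(1)$ further samples turn the algorithm into a distinguisher, and Theorem 1.4 applies.

The upper bound is the partial trace method [HSSS16, DPLB24], run on fresh batches. Put $\ell=\log d$. Let $\mathbf T$ be the average of $\psi(y)H_m(x)/\lambda$ over a batch of $d^{m/2}\ell^{10}$ samples. Given a unit vector $u$ and integers with $2r+j+1=m$, replace $u$ by the normalization of

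$$\mathbf T[I^{\otimes r}\otimes u^{\otimes j}\otimes\cdot\,]=\langle u,w\rangle^jw+e.$$

This vector can be accumulated to inverse-polynomial precision in $O(d\log d)$ bits. The error $e$ has mean zero and covariance $O(d^{-(j+1)/2}\ell^{-10})I$. So with probability $1-O(\ell^{-2})$,

$$|e|\le d^{(1-j)/4}\ell^{-4},\qquad |\langle e,w\rangle|\le d^{-(j+1)/4}\ell^{-4}.$$

Let $\rho=|\langle u,w\rangle|$. For even $m$, start from a random $u$, which has $\rho\ge d^{-1/2}/\ell$ with probability $1-o(1)$, and use $j=1$. For odd $m$, one step with $j=0$ gives $\rho\ge d^{-1/4}$, and we then use $j=2$. In both cases each further step replaces $\rho$ by at least $\min(2\rho,0.9)$. So $O(\log d)$ batches suffice. ∎

## References

- [BS26] D. Barzilai and O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
- [CDP15] W.-K. Chen, N. Dafnis and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 2015.
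- [CW01] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- [DH24] R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.
- [DIKR25] I. Diakonikolas, G. Iakovidis, D. M. Kane and L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.
- [DKS17] I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
- [DKS19] Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT 2019.
- [DLB25] A. Damian, J. D. Lee and J. Bruna. The generative leap: tight sample complexity for efficiently learning Gaussian multi-index models. 2025.
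- [DPLB24] A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT 2024.
- [GHPS26] S. Garg, J. Hastings, C. Pabbaraju and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
- [GRT18] S. Garg, R. Raz and A. Tal. Extractor-based time-space lower bounds for learning. STOC 2018.
- [HSSS16] S. B. Hopkins, T. Schramm, J. Shi and D. Steurer. Fast spectral algorithms from sum-of-squares proofs. STOC 2016.
- [MST27] Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.
- [Num78] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 1978.
- [OAI26] OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, 2026.
- [Raz16] R. Raz. Fast learning requires good memory. FOCS 2016.
- [Raz17] R. Raz. A time-space lower bound for a large class of learning problems. FOCS 2017.
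- [SSV19] V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC 2019.
- [Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- [Ver12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
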